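\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,xspace}
\newcommand{\reach}{\textsc{NNReach}\xspace}
\newcommand{\threesat}{\textsc{3sat}\xspace}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pin}{\varphi_{\mathrm{in}}}
\newcommand{\pout}{\varphi_{\mathrm{out}}}
\renewcommand{\epsilon}{\varepsilon}
\begin{document}
\title{Under Non-Uniform ETH, Reachability Is Polynomial Only for
Noise-Stable and Locally Simple Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Neural Networks with Polynomial Reachability}
\institute{}
\maketitle

\begin{abstract}
We ask what neural networks can compute if their reachability problem, with
arbitrary linear specifications, is solvable in polynomial time. Assuming the
exponential time hypothesis for circuits at all large input lengths, we prove two
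theorems about every such class of networks, whatever its depth, width or
parameters. First, if unsafe inputs are at Euclidean distance at least $\rho$ from
a point, then Gaussian noise of deviation $\sigma$ reaches them with probability at
most $s^{O(1)}e^{-(1-\eta)\rho^2/(2\sigma^2)}$, where $s$ is the instance size and
$\eta>0$ is any constant. Second, on a ball of radius $R$, all $\epsilon$-robust
decisions of a single-output network are reproduced by comparing two maxima of
$s^{O((R/\epsilon)^4)}$ affine functions. Such comparisons are verifiable by linear
programming. Hence they solve exactly those classification tasks in the unit ball
that efficiently verifiable networks of polynomial size can solve with constant
margin.
\end{abstract}

\section{Introduction}

Before a neural network (NN) is trusted with a safety-critical decision, one would
like a proof that it cannot produce certain outputs. The basic form of this task
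is the reachability problem \reach: given an NN and linear constraints on its
inputs and outputs, decide whether all constraints can be met together. The problem
is NP-complete \cite{Katz17,SL21}. S\"alzer and Lange \cite{SL21,SL22} showed that
it remains so for one hidden layer, and for three parameter values. They concluded
that there is probably no non-trivial, practically relevant class of NN on which it
is polynomial.

Later work has added evidence. Verification is hard for shallow networks with
unconstrained inputs \cite{FGS25}, W[1]-hard in the input dimension \cite{FGHS26},
hard at width four \cite{BCCW26}, and hard after random perturbation of the
parameters of a worst-case network \cite{Sol26}. Each of these proofs builds its
own networks, and so says nothing about a class that avoids them. A new
architecture or training method might still yield expressive networks together with
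a fast verifier that exploits their structure. To limit this possibility one has to
reason about networks of which nothing is known except that some algorithm verifies
them.

We give such an argument. Call a class of NN \emph{tractable} if \reach, with
arbitrary linear specifications, is solvable in polynomial time on it. Our results
assume a non-uniform exponential time hypothesis (ETH), stated in
Sec.~\ref{sec:prelim}, and concern robustness in the Euclidean norm.

In Sec.~\ref{sec:noise} we show that every tractable class is stable under noise.
If no unsafe input is closer than $\rho$ to $x$, and $g$ is a standard Gaussian
vector, then
\[
\Pr[x+\sigma g\text{ is unsafe}]\le s^{O(1)}\,e^{-(1-\eta)\rho^2/(2\sigma^2)}
\]
for every fixed $\eta>0$, where $s$ is the size of the data. Up to $\eta$, this is
the union bound for polynomially many halfspaces. In dimension $n$ the noise has
length about $\sigma\sqrt n$, so the bound constrains the network far outside the
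ball on which it is known to be safe. Relations between adversarial and random
perturbations were known under curvature assumptions \cite{FMF16}. Here one follows
from the existence of a verifier. As a consequence, randomised smoothing
\cite{CRK19} with polynomially many samples recovers almost the full robust radius
of every network in a tractable class.

In Sec.~\ref{sec:simple} we derive a normal form. An obvious tractable class
consists of the \emph{max-affine classifiers}, which compare the maxima of two
explicit lists of affine functions. We show that a single-output network from any
tractable class agrees with such a classifier at all $\epsilon$-robust points of a
ball of radius $R$. The classifier has polynomial size if $R/\epsilon$ is constant,
and it can be found by sampling the network. Thus a task in the unit ball can be
solved with constant margin by some tractable class of polynomial-size networks if
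and only if it can be solved with constant margin by max-affine classifiers of
polynomial size. In this regime the expectation of S\"alzer and Lange holds in a
precise sense: no tractable class can do more than the trivial one.

The reduction starts from norm maximisation over polytopes, whose hardness is
classical \cite{BGKL90,Bri02}, and transfers it by Milman's form of Dvoretzky's
theorem \cite{Mil71,Sch89}. Random embeddings have been used before to transfer
hardness between norms \cite{RR06}. Our difficulty is that the unsafe set is
arbitrary. It need not be related to a norm or have interior points, and the network
need not have a useful Lipschitz constant. Open questions are collected in
Sec.~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

We use the model of \cite{SL21}. An NN $N$ is a layered graph of ReLU and identity
nodes with rational parameters, and computes a continuous function on $\Real^n$. A
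\emph{specification} is a conjunction of non-strict rational linear inequalities.
Encoding lengths are written $|N|$ and $|\varphi|$.

\begin{definition}
An instance $(N,\pin,\pout)$ of \reach is \emph{positive} if some $x\in\Real^n$
satisfies $\pin(x)$ and $\pout(N(x))$. A class $\mathcal C$ of NN is
\emph{tractable} if some algorithm, running in time polynomial in the length of the
instance, decides all instances with $N\in\mathcal C$.
\end{definition}

We do not require $\mathcal C$ to be recognisable or closed under any operation.

\begin{definition}
\emph{Non-uniform ETH} is the statement that there are $\delta_0>0$ and $k_0$ such
that, for every $k\ge k_0$, each Boolean circuit deciding \threesat on $k$ variables
has size at least $2^{\delta_0k}$.
\end{definition}

This strengthens the hypothesis of \cite{IP01} in two ways. We use circuits because
members of $\mathcal C$ may be hard to find. We use all large $k$ because
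$\mathcal C$ may contain networks of only a few sizes.

Norms and distances are Euclidean, $B$ is the closed unit ball, and the distance to
the empty set is infinite.

\begin{definition}
A \emph{configuration of size $s\ge2$} is a tuple $(N,\pout,x,\rho)$ with
$|N|+|\pout|\le s$, $\|x\|\le2^s$ and $2^{-s}\le\rho\le2^s$. Its \emph{unsafe set} is
the closed set $S=\{y\in\Real^n\mid\pout(N(y))\}$. The configuration is \emph{safe}
if $\dist(x,S)\ge\rho$.
\end{definition}

Throughout, $g$ is a standard Gaussian vector in $\Real^n$, $\Phi$ is the standard
normal distribution function, and $\Psi=1-\Phi$. For $t,a\ge0$ we have
\[
\Psi(t)\ge\frac{e^{-t^2/2}}{3(1+t)}\qquad\text{and}\qquad
\Psi(t+a)\le e^{-at}\Psi(t).
\]
We also use two standard results.
\begin{itemize}
\item \emph{Gaussian concentration} \cite{BLM13}. If $F$ is $\Lambda$-Lipschitz, then
$F(g)$ exceeds $\Ex F(g)$ by $t\ge0$ or more with probability at most
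$e^{-t^2/(2\Lambda^2)}$. The same holds for the lower tail.
\item \emph{The net theorem} \cite{HW87,BEHW89}. For any probability measure on
$\Real^n$ and $0<p\le\frac12$, a sample of $O(\frac np\log\frac1p)$ points meets all
closed halfspaces of measure at least $p$, with probability at least $\frac9{10}$.
\end{itemize}

\section{Tractable Networks Are Stable Under Noise}
\label{sec:noise}

Suppose that $x$ is far from $S$ but that noise brings it substantially closer. We
will find a subspace through $x$ and a cylinder around it with the following
property. The cylinder avoids $S$, but it meets $S$ once it is slightly extended in
any direction of the subspace. A formula is then encoded in a polytope that contains
such an extension if the formula is satisfiable and stays in the cylinder otherwise.
Only $\pin$ depends on the formula.

\subsection{Three Geometric Gadgets}

The first gadget provides the subspace. The statement and its proof are due to
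Schechtman \cite{Sch89}.

\begin{lemma}\label{lem:dvo}
There is a constant $C_0$ such that, for every $\Lambda$-Lipschitz
$F\colon\Real^n\to\Real$ and an $n\times D$ matrix $G$ of independent standard
Gaussians,
\[
\Ex\sup_{\|u\|=1}|F(Gu)-\Ex F(g)|\le C_0\Lambda\sqrt D.
\]
\end{lemma}
\begin{proof}
For unit vectors $u,u'$ the vectors $u+u'$ and $u-u'$ are orthogonal. Given
$z=G(u+u')/2$, the difference $F(Gu)-F(Gu')$ is therefore distributed as
$F(z+rg)-F(z-rg)$ with $r=\|u-u'\|/2$. This function of $g$ is odd and
$\Lambda\|u-u'\|$-Lipschitz. So the process $F(Gu)$ has sub-Gaussian increments, and
Dudley's inequality \cite{Ver18} bounds its expected oscillation on the sphere by
$O(\Lambda\sqrt D)$. At one fixed $u$ its expected deviation from $\Ex F(g)$ is
$O(\Lambda)$. \qed
\end{proof}

The second gadget encodes the formula. It obtains a constant gap in linear dimension
by grouping variables and using many inequalities.

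\begin{lemma}\label{lem:sat}
For every $\kappa>0$ there is $\gamma\in(0,1)$ such that the following holds for all
large $k$. There are $D\le3k$, unit vectors $u_a\in\Real^D$ for $a\in\{0,1\}^k$, and
a list of at most $2^{\kappa k}$ linear inequalities, all valid on $\gamma B$. Each
3-CNF formula $\psi$ on $k$ variables selects a sublist, defining a polytope
$P_\psi\subseteq2B$, such that
\begin{enumerate}
\item if $a$ satisfies $\psi$, then $u_a\in P_\psi$;
\item if $\psi$ is unsatisfiable, then $P_\psi\subseteq(1-\gamma)B$.
\end{enumerate}
Whether an inequality is selected is decidable in polynomial time from $\psi$ and a
label of $O(k)$ bits attached to the inequality.
\end{lemma}
\begin{proof}
Split the variables into $t\ge3$ blocks of at most $b=\lceil k/t\rceil$ variables.
Put $d=2b$ and $D=td$. A spherical cap of Euclidean radius $\frac12$ in $\Real^d$ has
normalised measure at most $e^{-d(7/8)^2/2}\le2^{-b}$. Hence we can greedily assign
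unit vectors $c(\cdot)\in\Real^d$ at pairwise distance at least $\frac12$ to the
assignments of a block. A unit vector \emph{decodes} to an assignment if it is at
distance less than $\frac14$ from its codeword. It decodes to at most one.

Let $\xi=1/(25\sqrt t)$ and let $W$ be a $\xi$-net of the unit sphere with
$|W|\le(3/\xi)^d$. For $y=(y_1,\dots,y_t)\in(\Real^d)^t$ consider
\begin{align}
\ip w{y_p}&\le1 &&(w\in W,\ 1\le p\le t),\label{eq:one}\\
\ip w{y_p}+\ip{w'}{y_q}+\ip{w''}{y_r}&\le3-\tfrac1{32}
&&(w,w',w''\in W,\ p<q<r).\label{eq:three}
\end{align}
All inequalities \eqref{eq:one} are selected. An inequality \eqref{eq:three} is
omitted exactly if $w,w',w''$ decode to assignments of the blocks $p,q,r$ that
satisfy all clauses of $\psi$ lying within these blocks. The list has at most
$2t^3(75\sqrt t)^{6b}$ entries. This is at most $2^{\kappa k}$ for a large constant
$t$ and all large $k$.

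Let $a=(a_1,\dots,a_t)$ satisfy $\psi$ and put $y_p=c(a_p)$. In a selected inequality
\eqref{eq:three}, one of $w,w',w''$ is at distance at least $\frac14$ from the
corresponding codeword. Its term is at most $1-\frac1{32}$, so $y$ is feasible.

Conversely, let $y$ be feasible. By \eqref{eq:one}, every block satisfies
$\|y_p\|^2\le(1-\xi^2/2)^{-2}\le1+2\xi^2$. Suppose that $\|y_p\|\ge0.995$ for all $p$,
and choose $w_p\in W$ within $\xi$ of $y_p/\|y_p\|$. Then $\ip{w_p}{y_p}>0.994$, so
$y$ violates \eqref{eq:three} for every triple $w_p,w_q,w_r$. All these inequalities
were therefore omitted, and the $w_p$ decode to a model of $\psi$. For unsatisfiable
$\psi$ we conclude that
\[
\|y\|^2\le(t-1)(1+2\xi^2)+0.995^2\le t-0.006.
\]
Scaling by $1/\sqrt t$ proves the lemma with $\gamma=0.003/t$. \qed
\end{proof}

The third gadget replaces the round cross-section of the cylinder. Approximating a
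ball within a constant factor takes exponentially many inequalities. However, we only
need a polytope that lies in a slightly larger ball and contains one unknown witness.

\begin{lemma}\label{lem:ball}
Let $0<\zeta\le1$. Any $2^k$ points of $B\subseteq\Real^n$ are covered by polytopes
$Q_0,\dots,Q_k\subseteq(1+\zeta)B$, each given by $m=(2n/\zeta)^{O(1/\zeta)}$
inequalities $\ip bv\le1$ with $\|b\|^2\le10mn$.
\end{lemma}
\begin{proof}
Let $\tau^2=C_1\zeta^{-1}\ln(2n/\zeta)$ for a large constant $C_1$, and let
$p=\Psi(\tau)$. Draw $m=O(\frac np\log\frac1p)$ standard Gaussian vectors $g_j$ as in
the net theorem. Since $\log\frac1p=O(\tau^2)$, the number $m$ is as claimed. Put
\[
Q=\{v\mid\ip{g_j}v\le(1+\zeta)\tau\text{ for all }j\}.
\]
With probability at least $\frac9{10}$, every unit vector $u$ has
$\ip{g_j}u\ge\tau$ for some $j$, and then $Q\subseteq(1+\zeta)B$. With probability at
least $\frac9{10}$ we have $\sum_j\|g_j\|^2\le10mn$. A fixed $v\in B$ lies outside $Q$
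with probability at most
\[
m\Psi((1+\zeta)\tau)\le mp\,e^{-\zeta\tau^2}=O(n\tau^2)\,e^{-\zeta\tau^2}\le\tfrac14.
\]
By averaging, some polytope of the required form contains at least half of any given
finite subset of $B$. Apply this $k+1$ times. \qed
\end{proof}

\subsection{A Reduction to a Fixed Network}

\begin{lemma}\label{lem:red}
For all $0<\alpha\le\frac18$ and $\kappa>0$ there are $c,C>0$ with the following
property. Let $(N,\pout,x,\rho)$ be a safe configuration of size $s$, and let
$\sigma>0$ satisfy
\[
K:=\rho^2/\sigma^2\ge C\ln s\qquad\text{and}\qquad
\Ex\dist(x+\sigma g,S)\le(1-4\alpha)\rho.
\]
Then there are $k\ge cK$ and an advice string of length at most $2^{\kappa k}$ as
follows. From the advice and any 3-CNF formula $\psi$ on $k$ variables, a fixed
polynomial-time algorithm computes instances $(N,\pin^i,\pout)$, $0\le i\le k$, such
that $\psi$ is satisfiable if and only if one of them is positive.
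\end{lemma}
\begin{proof}
Take $\gamma$ from Lem.~\ref{lem:sat} for $\kappa/2$, and put $\beta=\alpha\gamma/8$.
The constant $c_1>0$ below is sufficiently small in terms of $\alpha$ and $\gamma$.
The constant $C$ is chosen last. Until Step~5 we take $x$ as the origin. Since
$\Ex\dist(\sigma g,S)\ge\rho-\sigma\sqrt n$, we have $\sigma\sqrt n\ge4\alpha\rho$. In
particular, $n\ge16\alpha^2K$ is large.

\smallskip\noindent\emph{Step 1: choosing a scale.}
For $L>0$ and $z\in\Real^n$, let $I_L(z)$ be the segment from $0$ to $2Lz/\sqrt n$.
Define
\[
F_L(z)=\min\bigl\{(1-\alpha)\rho,\ \dist(I_L(z),\,S\cap LB)\bigr\},
\qquad H(L)=\Ex F_L(g).
\]
The function $F_L$ is $(2L/\sqrt n)$-Lipschitz. For $L<\rho$ the set $S\cap LB$ is
empty, so $H(L)=(1-\alpha)\rho$.

Let $L_0=2\sigma\sqrt n+\rho$, and note that $L_0\le\sigma\sqrt n/\alpha$. If
$\|g\|\le2\sqrt n$, then $F_{L_0}(g)\le\dist(\sigma g,S)$. Indeed,
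$\sigma g\in I_{L_0}(g)$, and either this distance exceeds $\rho$ or it is attained in
$L_0B$. Hence
\[
H(L_0)\le(1-4\alpha)\rho+\rho e^{-n/2}\le(1-2\alpha)\rho.
\]
Along the radii $(1-\beta)^jL_0$, the function $H$ therefore increases by at least
$\alpha\rho$ in total. As $\sum_{j\ge0}\frac\beta2(1-\beta)^{j/2}\le1$, there is
$\nu=(1-\beta)^j$ such that $L=\nu L_0$ and $L'=(1-\beta)L$ satisfy
\[
H(L')-H(L)\ge\tfrac12\alpha\beta\rho\sqrt\nu.
\]
This forces $L\ge\rho$, and so $\nu\ge\alpha/\sqrt n$. Put
\[
h=H(L),\qquad\zeta=c_1\sqrt\nu,\qquad\delta=\zeta\rho,\qquad\lambda=\sqrt{L^2-h^2}.
\]
For $c_1\le\alpha\beta/12$ we obtain
\begin{equation}\label{eq:scale}
h+6\delta\le H(L')\le(1-\alpha)\rho,\qquad\delta\le c_1L,\qquad
\lambda^2\ge\alpha L^2.
\end{equation}

\noindent\emph{Step 2: choosing a subspace.}
Let $k=\lfloor c_2n\delta^2/L^2\rfloor$ for a small absolute constant $c_2$. Since
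$n\delta^2/L^2\ge c_1^2\alpha^2K/\nu$, we have $k\ge cK/\nu$ for a constant $c>0$.
Take $D\le3k$, the vectors $u_a$ and the polytopes $P_\psi$ from Lem.~\ref{lem:sat}.

Apply Lem.~\ref{lem:dvo} to $F_L$, to $F_{L'}$ and to $z\mapsto L\|z\|/\sqrt n$. The
last function has mean within $L/\sqrt n$ of $L$. The three expected deviations sum to
$O(L\sqrt{D/n})=O(\sqrt{c_2}\,\delta)$. So there is a matrix $G$ such that, with
$T=G/\sqrt n$, all unit vectors $u\in\Real^D$ satisfy
\[
|F_L(Gu)-h|\le\delta,\qquad F_{L'}(Gu)\ge h+5\delta,\qquad
\bigl|\|Tu\|-1\bigr|\le c_1.
\]
Let $E$ be the image of $T$. Write $y=y^\parallel+y^\perp$ with $y^\parallel\in E$ and
$y^\perp\perp E$, and put $\theta_a=Tu_a/\|Tu_a\|$. The segment $I_L(Gu)$ has length at
least $L$. A point of $LB$ is thus as far from it as from the whole ray through $Gu$,
and likewise for $L'$. These rays cover $E$, which gives the following facts.
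\begin{enumerate}
\item[(a)] Every $y\in S\cap LB$ has $\|y^\perp\|\ge h-\delta$.
\item[(b)] Every $y\in S\cap L'B$ has $\|y^\perp\|\ge h+5\delta$.
\item[(c)] For every $a\in\{0,1\}^k$, some $y_a\in S\cap LB$ is within distance
$h+\delta$ of the ray through $\theta_a$.
\end{enumerate}
For (c) we used that $h+\delta<(1-\alpha)\rho$ and that $S\cap LB$ is compact.

By (c), the $2^k$ points $y_a^\perp/(h+\delta)$ lie in $B$. Cover them by
$Q_0,\dots,Q_k$ as in Lem.~\ref{lem:ball}, and define
\[
\Pi_i=\bigl\{y\ \big|\ y^\parallel\in(1+\tfrac\gamma4)\lambda\,TP_\psi,\quad
y^\perp\in(h+\delta)Q_i\bigr\}.
\]
Since $T$ is injective, $\Pi_i$ is described by one linear inequality in $y$ for each
inequality of $P_\psi$ or $Q_i$.

\smallskip\noindent\emph{Step 3: if $a$ satisfies $\psi$, then $y_a$ lies in some
$\Pi_i$.}
By (a), $\|y_a^\perp\|^2\ge h^2-2h\delta$. This also holds when $h<\delta$. Let
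$\mu\theta_a$ be the point of the ray nearest to $y_a^\parallel$, and let
$e=y_a^\parallel-\mu\theta_a$. Pythagoras' theorem and (c) yield
\[
\mu^2\le\|y_a^\parallel\|^2\le\lambda^2+2\delta L,\qquad
\|e\|^2\le(h+\delta)^2-(h^2-2h\delta)\le4\delta L.
\]
With $\omega=2\sqrt{c_1/\alpha}$, it follows from \eqref{eq:scale} that
$\mu\le(1+\omega)\lambda$ and $\|e\|\le\omega\lambda$. The convex set $TP_\psi$
contains $(1-c_1)\theta_a$ and the ball of radius $(1-c_1)\gamma$ in $E$. For small
$c_1$ we get
\[
y_a^\parallel\in\frac{1+\omega+\omega/\gamma}{1-c_1}\,\lambda\,TP_\psi
\subseteq(1+\tfrac\gamma4)\lambda\,TP_\psi.
\]
The condition on $y_a^\perp$ holds for some $i$ by the choice of the $Q_i$.

\smallskip\noindent\emph{Step 4: if $\psi$ is unsatisfiable, then every
$(1+\zeta)\Pi_i$ avoids $S$.}
Let $y\in(1+\zeta)\Pi_i$. For small $c_1$,
\begin{align*}
\|y^\perp\|&\le(1+\zeta)^2(h+\delta)\le h+4\delta,\\
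\|y^\parallel\|&\le(1+c_1)^2(1+\tfrac\gamma4)(1-\gamma)\lambda
\le(1-\tfrac\gamma2)\lambda.
\end{align*}
Together with \eqref{eq:scale} this gives
\[
\|y\|^2\le(1-\tfrac\gamma2)\lambda^2+h^2+8\delta L
\le(1-\tfrac{\alpha\gamma}2+8c_1)L^2\le(1-2\beta)L^2\le L'^2.
\]
So $y\in L'B$ and $\|y^\perp\|<h+5\delta$. By (b), $y\notin S$.

\smallskip\noindent\emph{Step 5: writing down the specifications.}
Return to the original coordinates. Each $\Pi_i$ lies in $6LB$ and is given by
inequalities $\ip by\le1$ with $\|b\|=O(\sqrt{mn}/\delta)$. Round the affine function
$\ip b{y-x}-1-\zeta/2$ to a rational one, with error at most $\zeta/2$ on $x+20LB$.
Let $\pin^i$ say that all these rounded functions are at most $0$.

The solution set of $\pin^i$ contains $x+\Pi_i$. Its intersection with $x+20LB$ lies
in $x+(1+\zeta)\Pi_i\subseteq x+12LB$. Being convex, it has no further points. Steps~3
and~4 now prove the claimed equivalence.

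The advice consists of $N$, $\pout$, and the rounded and labelled inequalities arising
from all $Q_i$ and from the full list of Lem.~\ref{lem:sat}. None of this depends on
$\psi$. As $n\le s$ and $\rho\le L=O(\rho\sqrt n)$, each coefficient needs
$O(s+\log m)$ bits. Moreover, $k\ge cK/\nu$ gives
\[
\log m+\log s=O(\nu^{-1/2}\log s)=O(k/C).
\]
So the advice has length $2^{\kappa k/2+O(k/C)}k^{O(1)}$, which is at most
$2^{\kappa k}$ for large $C$. \qed
\end{proof}

We can now prove the main statement of this section.

\begin{theorem}\label{thm:noise}
Assume non-uniform ETH. Let $\mathcal C$ be tractable and $0<\eta<1$. There is a
constant $C$ such that every safe configuration $(N,\pout,x,\rho)$ of size $s$ with
$N\in\mathcal C$ satisfies, for all $\sigma>0$,
\[
\Pr[x+\sigma g\in S]\le s^C\exp\Bigl(-(1-\eta)\frac{\rho^2}{2\sigma^2}\Bigr).
\]
\end{theorem}
\begin{proof}
Suppose that the inequality fails. Then $K=\rho^2/\sigma^2>2C\ln s$, and the
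probability exceeds $e^{-(1-\eta)K/2}$. Let $M=\Ex\dist(x+\sigma g,S)$. By Gaussian
concentration the probability is at most $e^{-M^2/(2\sigma^2)}$. Hence
$M\le(1-\eta/2)\rho$.

For any fixed $\kappa$ and sufficiently large $C$, Lem.~\ref{lem:red} applies with
$\alpha=\eta/8$. Combining it with the algorithm for $\mathcal C$ gives a circuit of
size $2^{O(\kappa k)}k^{O(1)}$ for \threesat on $k\ge cK$ variables. The constants in
the exponents depend only on $\mathcal C$. Choose $\kappa$ so that the first factor is
at most $2^{\delta_0k/2}$. Then choose $C$, and with it $k$, large enough to contradict
non-uniform ETH. \qed
\end{proof}

Of the network, the proof uses only its input dimension, its encoding length and the
fact that $S$ is closed. It applies unchanged to other continuous activations.

\subsection{Consequences for Robust Classifiers}

A classifier that rejects unfamiliar inputs should accept a neighbourhood of the data
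and nothing far away. This requirement alone can rule out tractability.

\begin{corollary}
Assume non-uniform ETH and let $\mathcal C$ be tractable. If a safe configuration of
size $s$ has $N\in\mathcal C$, and all inputs outside $x+RB$ are unsafe, then
$s\ge2^{\Omega(n\rho^2/R^2)}$.
\end{corollary}
\begin{proof}
For $\sigma=2R/\sqrt n$ we have $\Pr[\|\sigma g\|>R]\ge\frac14$. Apply
Thm.~\ref{thm:noise} with $\eta=\frac12$. \qed
\end{proof}

Say that $N$ gives \emph{label $c$} to an input if its $c$-th output is strictly
largest. Randomised smoothing replaces $N$ by the classifier that returns the most
likely label of $x+\sigma g$. If label $c$ has probability at least $1-p>\frac12$, the
smoothed classifier returns $c$ at every point closer than $\sigma\Phi^{-1}(1-p)$ to
$x$ \cite{CRK19}. Consider the test that draws $\lceil s/p\rceil$ samples and issues
this certificate if all have label $c$. For any network, it issues a false certificate
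with probability at most $e^{-s}$. On tractable classes it also loses almost no radius.

\begin{corollary}
Assume non-uniform ETH. Let $\mathcal C$ be tractable and fix $0<\eta<1$. Suppose that
$N\in\mathcal C$ gives label $c$ to all points closer than $\rho$ to $x$, and that the
configurations $(N,\,y_j\ge y_c,\,x,\rho)$, $j\ne c$, have size $s$. For a suitable
$\sigma=\Theta(\rho/\sqrt{\log s})$, the test certifies radius $(1-\eta)\rho$ for the
smoothed classifier with $s^{O(1)}$ samples and with probability at least $1-1/s$.
\end{corollary}
\begin{proof}
Let $K=\rho^2/\sigma^2=C'\ln s$ and $p=\Psi((1-\eta)\sqrt K)$. This gives the stated
radius and number of samples. By Thm.~\ref{thm:noise} and a union bound over labels
and samples, the test fails with probability at most
$6(1+\sqrt K)s^{C+2}e^{-\eta(1-\eta)K/2}$. This is at most $1/s$ for large $C'$. \qed
\end{proof}

\section{Tractable Networks Are Locally Simple}
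\label{sec:simple}

We now consider networks with one output, which classify by its sign.

\begin{definition}
A point $y$ is \emph{$\epsilon$-positive} for a function $f$ if $f>0$ at all points
closer than $\epsilon$ to $y$. It is \emph{$\epsilon$-negative} if $f<0$ at all these
points. A \emph{max-affine classifier} is a function
\[
M(y)=\max_i a_i(y)-\max_j b_j(y)
\]
given by two non-empty lists of rational affine functions. Its \emph{size} is the
encoding length of the lists.
\end{definition}

Binary trees of gadgets $\max(a,b)=b+\mathit{ReLU}(a-b)$ turn $M$ into an NN of
polynomial size from which the lists can be read off. These NN form a tractable class:
for each pair $(i,j)$, one linear program decides reachability among the inputs at
which $a_i$ and $b_j$ attain the maxima.

\subsection{Few Directions Separate the Robust Points}

Assume non-uniform ETH, let $\mathcal C$ be tractable, and let $N\in\mathcal C$ have
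one output. Fix a rational centre $x$ and rationals $0<\epsilon\le R$, and put
$A=R/\epsilon$. Let $s$ bound the total encoding length of $N,x,R,\epsilon$ and the
two specifications saying that the output is at least $0$, respectively at most $0$.
Hidden constants depend only on $\mathcal C$.

Let $K=C'\ln s$ for a large constant $C'$, let $\sigma=\epsilon/\sqrt K$, and define
\[
q(z)=\Pr[N(z+\sigma g)\ge0],\qquad
\bar q(y)=\Ex\,q(y+\sigma g)=\Pr[N(y+\sqrt2\sigma g)\ge0].
\]
Thm.~\ref{thm:noise}, with $\eta=\frac12$ and noise level $\sqrt2\sigma$, gives the
error bound $s^Ce^{-K/8}\le e^{-K/10}$. So for $y\in x+RB$,
\begin{equation}\label{eq:stable}
\begin{aligned}
\bar q(y)&\ge1-e^{-K/10}&&\text{if $y$ is $\epsilon$-positive for $N$,}\\
\bar q(y)&\le e^{-K/10}&&\text{if $y$ is $\epsilon$-negative for $N$.}
\end{aligned}
\end{equation}
This is the only use of tractability in this section. The next lemma exploits the low
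complexity of the gradients of a smoothed function, in the spirit of \cite{Eld18}.

\begin{lemma}\label{lem:dir}
With $s^{O(A^2)}$ evaluations of the sign of $N$, one can sample a set $U\subseteq B$
of rational vectors, of total encoding length $s^{O(A^2)}$, that has the following
property with probability at least $\frac9{10}$. Let $y\in x+RB$ and $\|w-y\|\le R$.
If $y$ is $\epsilon$-positive and $\bar q(w)\le\frac23$, or if $y$ is
$\epsilon$-negative and $\bar q(w)\ge\frac13$, then some $u\in U$ has
$\ip u{y-w}\ge\epsilon/128$.
\end{lemma}
\begin{proof}
Fix a pair $y,w$ of the first kind and put $v=y-w$. The existence of such a pair
implies $0<q<1$ everywhere. We have
\begin{equation}\label{eq:grad}
\sigma\nabla q(z)=\Ex\bigl[\mathbf 1\{N(z+\sigma g)\ge0\}\,g\bigr].
\end{equation}
Among events of probability $q(z)$, a halfspace maximises the norm of this
expectation. Hence $\sigma\|\nabla q\|\le\Phi'(\Phi^{-1}(q))$, so
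$\sigma\Phi^{-1}(q)$ is $1$-Lipschitz, as observed in \cite{Sal19}. Let $F$ be this
function clipped to the interval $[\epsilon/8,\epsilon/4]$.

For large $K$, Markov's inequality and \eqref{eq:stable} give
\begin{align*}
\Pr[F(y+\sigma g)<\epsilon/4]&\le e^{-K/10}/\Psi(\sqrt K/4)\le0.05,\\
\Pr[F(w+\sigma g)>\epsilon/8]&\le\tfrac23/\Phi(\sqrt K/8)\le0.7.
\end{align*}
Therefore $\Ex F(y+\sigma g)-\Ex F(w+\sigma g)\ge\epsilon/32$. By the mean value
theorem, some $y'$ between $w$ and $y$ has
$\Ex\ip{\nabla F(y'+\sigma g)}v\ge\epsilon/32$. Let $Z$ be the set of points where $F$
is differentiable and $\ip{\nabla F}v\ge\epsilon/64$. Since
$\ip{\nabla F}v\le A\epsilon$, we get $\Pr[y'+\sigma g\in Z]\ge1/(64A)$.

The density of $y'+\sigma g$ relative to $x+\sigma g$ has second moment
$e^{\|y'-x\|^2/\sigma^2}\le e^{4A^2K}$. By the Cauchy--Schwarz inequality,
\[
\Pr[x+\sigma g\in Z]\ge p:=(64A)^{-2}e^{-4A^2K}=s^{-O(A^2)}.
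\]
At $z\in Z$ we have $1/(64A)\le\|\nabla F\|\le1$. In particular $F(z)$ is not an
endpoint of the clipping interval, so $\nabla F=\sigma\nabla q/\Phi'(\Phi^{-1}(q))$.
It follows that, at $z$,
\[
\Bigl\langle\frac{\nabla q}{\|\nabla q\|},v\Bigr\rangle\ge\frac\epsilon{64},\qquad
\sigma\|\nabla q\|\ge\frac{\Phi'(\sqrt K/4)}{64A}\ge p.
\]

Define a random vector $u$ as follows. Draw $z=x+\sigma g$ and estimate
\eqref{eq:grad} by the mean of $r=\lceil2n(512A/p)^2\rceil$ samples. Normalise the
estimate and round it to a rational vector in $B$ with error at most $1/(256A)$. If
the estimate is zero, let $u=0$. The estimate has mean squared error at most $n/r$.
So its error is at most $p/(512A)$ with probability at least $\frac12$. If this
happens and $z\in Z$, then $u$ is within $1/(128A)$ of $\nabla q/\|\nabla q\|$. Hence
\[
\Pr[\ip uv\ge\epsilon/128]\ge p/2.
\]
For a pair of the second kind, the same argument applied to $1-q$ gives this bound for
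$-u$.

The distribution of $u$ does not depend on the pair, and the events in question are
halfspaces. By the net theorem, $O(\frac np\log\frac1p)$ samples together with their
negatives serve all pairs at once. \qed
\end{proof}

\subsection{A Normal Form}

We combine these directions with the potential argument that bounds the number of
perceptron updates \cite{Nov62}.

\begin{theorem}\label{thm:normal}
Assume non-uniform ETH and let $\mathcal C$ be tractable. Let $N\in\mathcal C$ have one
output, and let $x,R,\epsilon,s$ be as above. There is a max-affine classifier of size
$s^{O((R/\epsilon)^4)}$ that has the same sign as $N$ at every $\epsilon$-positive and
every $\epsilon$-negative point of $x+RB$. Given Gaussian samples, it can be found with
probability at least $\frac45$ using $s^{O((R/\epsilon)^4)}$ real arithmetic operations
and evaluations of the sign of $N$.
\end{theorem}
\begin{proof}
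Take $U$ from Lem.~\ref{lem:dir}. Let $\theta=\epsilon/200$ and
$J=\lfloor(200A)^2\rfloor+1$. A \emph{word} is a sequence $u_1,\dots,u_\ell\in U$ with
$0\le\ell\le J$. Its \emph{endpoint} is $w=x+\theta\sum_iu_i$, and its \emph{cost} at
$y$ is $\|y-w\|^2+\ell\theta^2$. There are $s^{O(A^4)}$ words. A word minimises the cost
at $y$ exactly if it maximises the affine function
\[
2\ip wy-\|w\|^2-\ell\theta^2.
\]
Estimate $\bar q$ at every endpoint by sampling. By Hoeffding's inequality,
$O(A^4\log s)$ samples per endpoint make all errors at most $\frac16$ with probability
at least $\frac9{10}$. Put the affine function of a word into the first list if the
estimate exceeds $\frac12$, and into the second list otherwise. If the first list is
empty, return the constant $-1$. If the second is empty, return $1$.

Let $y\in x+RB$ and consider any word of minimum cost at $y$. The empty word costs at
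most $R^2$, so $\|y-w\|\le R$ and $\ell<J$. Appending $u\in U$ thus gives another word,
and changes the cost by at most $2\theta^2-2\theta\ip u{y-w}$. By minimality,
\[
\ip u{y-w}\le\theta<\epsilon/128\qquad\text{for all }u\in U.
\]
If $y$ is $\epsilon$-positive, Lem.~\ref{lem:dir} now forces $\bar q(w)>\frac23$. So all
maximisers at $y$ belong to the first list, and the classifier is positive at $y$. If
$y$ is $\epsilon$-negative, then $\bar q(w)<\frac13$, and all maximisers belong to the
second list. \qed
\end{proof}

The construction never inspects the weights of $N$ and never calls the verifier. For
constant $R/\epsilon$, sampling and linear programming can therefore distinguish a
polytope in $x+RB$ that contains an $\epsilon$-positive point from one that consists of
$\epsilon$-negative points.

We can now describe what tractable classes are able to express. A \emph{task} is a
sequence of pairs of sets $X_n^+,X_n^-$ in the unit ball of $\Real^n$. Functions $f_n$
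\emph{solve it with margin $\epsilon$} if all points of $X_n^+$ are $\epsilon$-positive
and all points of $X_n^-$ are $\epsilon$-negative for $f_n$.

\begin{theorem}\label{thm:task}
Assume non-uniform ETH. For every task the following are equivalent.
\begin{enumerate}
\item It is solved with a constant positive margin by NN of size $n^{O(1)}$ that form a
tractable class.
\item It is solved with a constant positive margin by max-affine classifiers of size
$n^{O(1)}$.
\end{enumerate}
If the first statement holds with margin $\epsilon$, then the second holds with every
fixed margin $\epsilon'<\epsilon$.
\end{theorem}
\begin{proof}
We have seen that max-affine classifiers yield a tractable class. Conversely, choose
rationals $0<\epsilon''\le\epsilon-\epsilon'$ and $R\ge1+\epsilon$. Every point closer
than $\epsilon'$ to $X_n^+$ lies in $RB$ and is $\epsilon''$-positive for the $n$-th
network. The same holds for $X_n^-$ with the opposite sign. Apply
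Thm.~\ref{thm:normal} with centre $0$, radius $R$ and margin $\epsilon''$. \qed
\end{proof}

For example, let $X_n^-=\{0\}$ and let $X_n^+$ be any set of $n^{\omega(1)}$ unit
vectors with pairwise inner products $o(1)$. For fixed $\epsilon$ and large $n$, a
vector of $B$ has inner product at least $\epsilon/128$ with only $O(\epsilon^{-2})$ of
them, as one sees from the norm of their sum. Lem.~\ref{lem:dir} with $w=0$ then shows,
under non-uniform ETH, that no tractable class of polynomial-size networks solves this
task with constant margin.

\subsection{Limits of the Results}

The form of the bound in Thm.~\ref{thm:noise} cannot be improved much. The networks
computing $\max_ix_i$ form a tractable class. With centre $0$ and unsafe outputs
$y\ge\rho$, the probability is $1-(1-\Psi(\rho/\sigma))^n$. It tends to $1$ for
$\rho^2/\sigma^2=\ln n$, so a polynomial factor is needed. For $n=1$ we see that the
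constant $\frac12$ in the exponent cannot be increased.

The size in Thm.~\ref{thm:normal} must depend on $R/\epsilon$. Let $f_j$ be the $j$-th
iterate of $x\mapsto1-|2x-1|$. The networks computing $f_j-\frac12$ have size
$j^{O(1)}$. They form a tractable class, because intervals can be propagated exactly
through each iteration. Their sign alternates $2^j$ times on $[0,1]$ with margin
$2^{-j-1}$. A max-affine classifier needs at least $2^j$ affine functions to do this.

General linear input specifications are also needed. If inputs are only constrained to
boxes, then the networks computing $\sum_i|x_i|$ can be verified coordinate by
coordinate. Yet they violate the bound of Thm.~\ref{thm:noise} for centre $0$, unsafe
outputs $y\ge n$, $\rho=\sqrt n$ and $\sigma=2$.

\section{Conclusion}
\label{sec:concl}

Under non-uniform ETH, a polynomial-time algorithm for \reach restricts the functions
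that a class of networks can compute. Euclidean robustness must persist under Gaussian
noise, and the robust decisions on a ball of radius comparable to the margin must have
a small max-affine description. These conditions are necessary for a given class to be
tractable; we do not claim that they are sufficient. For constant-margin tasks in the
unit ball they give the exact characterisation of Thm.~\ref{thm:task}.

Three questions remain. The specifications in our reduction can be superpolynomially
larger than the network, and we do not know whether polynomial-size ones suffice. The
exponent $(R/\epsilon)^4$ is large, and its true growth determines how much a tractable
class can gain at small margins. Finally, box specifications admit tractable classes
that our theorems exclude for general specifications. It would be useful to know
whether these classes have a normal form too.

\end{document}
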